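# Online Linear Quadratic Tracking without a Model: Minimax Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known plant, online linear quadratic tracking admits a dynamic regret that is linear in the path length $L$ of the unknown signal and independent of the horizon $T$. We determine what remains of this guarantee when the plant is unknown as well. If the signal does not react to the input, a single randomized controller attains expected regret $\mathcal O(1+L)$ on every controllable and detectable plant. It needs no model, stabilizing gain or prior data. If the signal can react, or if the controller is deterministic, this is impossible, and the minimax regret is of order $L\sqrt{\log(2+T/L^2)}$. We also determine, up to constants, the trade-off between the regrets on constant and on moving signals, and the minimax rates for squared increments.

**Index Terms:** Optimal Tracking, Online Control, Adaptive Control.

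## I. Introduction

In linear quadratic tracking (LQT) the input is penalized, so the best operating point is a compromise between error and effort that depends on the plant. Karapetyan et al. [1] showed that steady state online gradient descent (SS-OGD) follows an unknown reference with dynamic regret $\mathcal O(1+L)$. Their update uses the exact model, and a fixed model error generally makes the regret linear in $T$. Learning the model in closed loop is delicate. A loop that has settled reveals nothing new, every experiment adds regret, and a drift of the unknown signal can be mistaken for the response of the plant.

In this paper, we determine the price of not knowing the plant. It depends on whether the signal is *exogenous*, meaning fixed in advance, or *reactive*, meaning chosen after each input. Table I lists the minimax regret up to constants, where $V$ is the sum of the squared increments of the signal. The last column is also the minimax regret of deterministic controllers against exogenous signals.

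**Table I. Minimax dynamic regret**

| Budget | Known plant | Unknown plant, exogenous | Unknown plant, reactive |
|---|---|---|---|
| $L\le\bar L$ | $\bar L$ | $\bar L$ | $\bar L\sqrt{\log(2+T/\bar L^2)}$ |
| $V\le\bar V$ | $\bar V$ | $\bar V+\sqrt{\bar V\log T}$ | $\bar V+\sqrt T$ |

The known-plant column is essentially contained in [1]–[3]. The follow-up [4] learns the dynamics of the target but keeps the plant known. A path length bound without a model is proved in [5], using noise-free prerecorded data and excluding process disturbances. For unknown plants under adversarial disturbances, [6]–[8] give regret of order $T^{2/3}$ or $\sqrt T$ against fixed linear policies, up to logarithms. Minimax rates under stochastic noise are studied in [9], [10]. Online feedback optimization estimates the steady state sensitivity by persistent excitation [11], or corrects it by random exploration, with dynamic regret bounds that grow polynomially in $T$ [12]. To our knowledge, the four unknown-plant rates in Table I are new.

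Several of our tools are borrowed. The identification step is a quantitative persistency of excitation argument in the spirit of [13]. Selecting among repeated estimates follows [14], and searching through a list of controllers follows [15]. The use of a large initial input comes from [8]. An adversary that imitates another model on a budget is familiar from corrupted bandits [16], and our use of the van Trees inequality follows [17], [18].

*Notation:* We write $\Delta x_t=x_t-x_{t-1}$ and $\|x\|_W^2=x^\top Wx$. Distances between plants are Frobenius norms, and other norms are Euclidean or spectral. The standard basis of $\mathbb R^m$ is $b_1,\dots,b_m$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $Q$, $R$ and the set $\Theta$ below.

## II. Problem Statement

The plant $x_{t+1}=Ax_t+Bu_t+d_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and disturbance $d_t$, should follow a reference $r_t$. The error $e_t=x_t-r_t$ obeys

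$$e_{t+1}=\theta z_t+w_t,\qquad \theta=[A\;\;B],\quad z_t=\begin{bmatrix}e_t\\u_t\end{bmatrix},\tag{1}$$

where $w_t=Ar_t-r_{t+1}+d_t$. Neither $\theta$ nor $w$ is known, and only $e_t$ is measured. (If $x_t$ is measured and $d=0$, a finite experiment identifies the plant exactly.) At each time step:

1. The controller observes $e_t$.
2. It chooses $u_t$, possibly at random.
3. The environment supplies $w_t$.

An *exogenous* environment fixes an arbitrary sequence $w$ in advance. A *reactive* one may choose $w_t$ as a function of $z_0,\dots,z_t$, as the protocol of [1] allows.

Let $Q\succeq0$ and $R\succ0$ be known, and let $W=\operatorname{diag}(Q,R)$. Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation for $(A,B,Q,R)$. As in [1], the cost and the dynamic regret are

$$J(u)=\|e_T\|_P^2+\sum_{t=0}^{T-1}\|z_t\|_W^2,\qquad \mathcal R=J(u)-\min_{u'}J(u').$$

The minimizer knows the plant and the entire realized sequence $w$.

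**Definition II.1.** The path length and the energy of the increments are

$$L=\sum_{t=1}^{T-1}\|\Delta w_t\|,\qquad V=\sum_{t=1}^{T-1}\|\Delta w_t\|^2 .$$

If $d=0$, then $L$ is at most $1+\|A\|$ times the reference path length used in [1].

**Assumption 1 (Bounded signals).** $\|e_0\|\le1$ and $\|w_t\|\le1$ for all $t$.

In particular, $V\le2L$. In the analysis we set $w_t=w_{T-1}$ for $t\ge T$ and let the controller run on.

Let $\mathcal P$ be the open set of plants with $(A,B)$ controllable and $(Q^{1/2},A)$ detectable.

**Assumption 2 (Plant class).** The plant lies in a compact set $\Theta\subset\mathcal P$.

The plants in $\Theta$ may be unstable and need not share a stabilizing gain.

For a constant $w$, the steady states of (1) solve $M_\theta z=w$, where $M_\theta=[I-A\;\;{-B}]$ has full row rank. By detectability, $W$ is positive definite on $\ker M_\theta$. Hence there is a unique cheapest steady state $Z_\theta w$, characterized by

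$$M_\theta Z_\theta=I,\qquad \nu^\top WZ_\theta=0\quad\text{for all }\nu\in\ker M_\theta.\tag{2}$$

The matrix $Z_\theta$ depends smoothly on $\theta$.

## III. The Probing SS-OGD Algorithm

Suppose that $F=A-BK$ is Schur stable, and consider $u=-Ke+v$. Define

$$S=(I-F)^{-1}B,\qquad N(\theta)=\begin{bmatrix}S\\I-KS\end{bmatrix},\qquad H(\theta)=(N^\top WN)^{-1}N^\top W .$$

The columns of $N$ form a basis of $\ker M_\theta$, so $HN=I$ and $HZ_\theta=0$.

SS-OGD moves $v$ along $-N^\top Wz$. With a wrong $N$, it settles at a wrong point. For example, take $e_{t+1}=bu_t+w$ with $w\ne0$, $K=0$ and $Q=R=1$. A model $\hat b$ leads to $u=-\hat be$, while the optimum has $u=-be$. We therefore add experiments that correct the model.

### A. Probes

Let $\ell=(m+1)(n+1)$. Define the staircase $p_s=\sum_{1\le i\le s/(n+1)}b_i$ for $0\le s<\ell$, and $p_s=0$ for $s\ge\ell$. A *probe* of amplitude $a>0$ at time $s$ applies

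$$u_t=-Ke_t+v+ap_{t-s},\qquad s\le t<s+\ell,$$

with $v$ fixed. It returns the minimum norm least squares estimate

$$\hat\theta\in\arg\min_{\theta'}\sum_{t=s+1}^{s+\ell-1}\|\Delta e_{t+1}-\theta'\Delta z_t\|^2 .$$

**Lemma III.1.** For every $K$, stabilizing or not, there is a constant $C$ such that, for all $\theta\in\Theta$, $e_s$ and $v$,

$$\|\hat\theta-\theta\|\le \frac{CD}{a},\qquad D=\sum_{t=s+1}^{s+\ell-1}\|\Delta w_t\|.$$

*Proof.* Take $s=0$ and put $\Xi=\hat\theta-\theta$. Since $\Delta e_{t+1}=\theta\Delta z_t+\Delta w_t$, optimality of $\hat\theta$ gives $\|\Xi\Delta z_t\|\le2D$ for $1\le t<\ell$. For these $t$,

$$\Delta e_{t+1}=F\Delta e_t+aB\Delta p_t+\Delta w_t .$$

Let $\sum_{l=0}^n\chi_l\zeta^l$ be the characteristic polynomial of $F$. Fix $1\le i\le m$ and $0\le k\le n$, and put $t=i(n+1)-k$. The window $t,\dots,t+n$ lies in $[1,\ell-1]$. It contains exactly one jump of the staircase, namely $\Delta p_{t+k}=b_i$. The Cayley–Hamilton theorem eliminates $\Delta e_t$ and gives

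$$\sum_{l=0}^n\chi_l\Delta z_{t+l}=aY_kb_i+\mathcal O(D),\qquad Y_k=\begin{bmatrix}I&0\\-K&I\end{bmatrix}\begin{bmatrix}\sum_{l>k}\chi_lF^{l-k-1}B\\ \chi_kI\end{bmatrix}.$$

Thus $\|\Xi Y_k\|\le CD/a$ for every $k$. Since $\chi_n=1$ and $(F,B)$ is controllable, $[Y_0\cdots Y_n]$ has full row rank. Its smallest singular value is bounded away from zero on $\Theta$. ∎

### B. The Control Law

Starting at a time $t_1$, divide time into blocks of length $h\ge\ell$. Block $k\ge1$ begins at $t_k=t_1+(k-1)h$. Given models $\theta_k$ and amplitudes $a_k\ge0$, set $v_1=0$ and

$$\begin{aligned}u_t&=-Ke_t+v_k+a_kp_{t-t_k},\qquad t_k\le t<t_{k+1},\\ v_{k+1}&=v_k-H(\theta_k)z_{t_{k+1}-1}.\end{aligned}\tag{3}$$

This is one preconditioned SS-OGD step per block. Define

$$D_k=\sum_{t_k<t\le t_{k+1}}\|\Delta w_t\|,\qquad \Lambda_k=\sum_{t_1<t<t_k}\|\Delta z_t\|.$$

Then $D_k\le2h$, $\sum_kD_k\le L$ and $\sum_kD_k^2\le hV$. The controller knows $\Lambda_k$ at the start of block $k$.

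**Lemma III.2.** For each $\theta_c\in\mathcal P$ there are $K$, $\delta>0$ and $h\ge\ell$ with the following property. The ball $\mathcal B=\{\theta':\|\theta'-\theta_c\|\le4\delta\}$ lies in $\mathcal P$, and $K$ stabilizes all its members. If $\theta$ and all $\theta_k$ lie in $\mathcal B$, then every trajectory of (1), (3) satisfies

$$\sum_{t_1\le t<t_{k+1}}\|z_t-Z_\theta w_t\|^2\le C\Big(1+\|e_{t_1}\|^2+V+\sum_{l\le k}\big(a_l^2+\|\theta_l-\theta\|^2\big)\Big),\tag{4}$$

$$\Lambda_k\le C\Big(1+\|e_{t_1}\|+L+\sum_{l<k}\big(a_l+\|\theta_{l+1}-\theta_l\|\big)\Big),\tag{5}$$

$$\sup_{t\ge t_1}\|z_t\|\le C\big(1+\|e_{t_1}\|+\sup\nolimits_la_l\big).\tag{6}$$

Here $C$ depends only on $Q$, $R$ and $(\theta_c,K,\delta,h)$.

The proof is in Appendix I. We call $(\theta_c,K,\delta,h)$ a *design*, and say that it *covers* $\theta$ if $\|\theta-\theta_c\|<\delta$. Countably many designs cover $\mathcal P$. Fix a list in which each of them occurs infinitely often.

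### C. Scheduling the Probes

The algorithm runs in episodes $i=1,2,\dots$. Episode $i$ restarts (3) with the $i$th design and $\theta_1=\theta_c$. Its blocks are grouped into epochs $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. Some epochs are declared *tests*. Epoch $j$ proceeds as follows.

1. Draw three blocks independently and uniformly from $I_j$. Only these are probed, and a block drawn more than once supplies repeated copies of its estimate.
2. In a drawn block $k$, use the *large* amplitude $a_k=i$ if $\Lambda_k>2^{j/4}$ or the epoch is a test. Otherwise use the *small* amplitude $a_k=2^{-j/8}$.
3. At the end of the epoch, let $\vartheta_j$ be a member of the closest pair among the three estimates. Its projection onto $\mathcal B$ is the model throughout epoch $j+1$.
4. If epoch $j$ was a test and $\|\vartheta_j-\theta_c\|>2\delta$, end the episode. Otherwise, if $\|\vartheta_j-\theta_c\|>3\delta$, declare epoch $j+1$ a test.

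The episode also ends, before $u_t$ is applied, if this input would give

$$\|z_t\|>i^2(1+\|e_{t_1}\|).\tag{7}$$

The algorithm uses $Q$ and $R$, but none of $\Theta$, $T$, $L$ and $V$.

## IV. Regret Analysis

Our first main result recovers the guarantee of [1] without a model.

**Theorem IV.1.** Under Assumptions 1 and 2, probing SS-OGD satisfies, for every $T$ and every exogenous signal,

$$\mathbb E\,\mathcal R\le C\big(1+V+\log(1+L)\big)=\mathcal O(1+L).$$

Replacing the bound in Assumption 1 by another number changes $C$ but not the algorithm. The proof needs two auxiliary results. The first, proved in Appendix II, compares the regret with

$$\mathcal E=\sum_{t=0}^{T-1}\|z_t-Z_\theta w_t\|^2 .$$

**Lemma IV.2.** Every trajectory of (1) satisfies

$$\mathcal R\le C(1+V+\mathcal E),\qquad \mathcal E\le C(1+V+\mathcal R).$$

The second explains why small probes suffice. While the loop moves little, the signal is nearly constant on most blocks, so it is unlikely to spoil two of three randomly placed probes.

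**Lemma IV.3.** Fix an exogenous signal and an episode, and condition on the history before the episode. Let $\eta_j=\|\vartheta_j-\theta\|$ if epoch $j$ is completed, and $\eta_j=0$ otherwise. Whether or not $\theta\in\mathcal B$,

$$\sum_{j\ge0}2^j\,\mathbb E\,\eta_j^2\le C(1+V).\tag{8}$$

If all probes instead have the same amplitude $a$, the sum is at most $CV/a^2$. The constants may depend on the design.

*Proof.* Let $k_1,k_2,k_3$ be the draws of epoch $j$. Let $y_1,y_2,y_3$ be the errors of their estimates, and let $y$ be the median of these errors. The two best estimates are within $2y$ of each other, and every pair contains one of them. Hence $\eta_j\le3y$, and

$$\eta_j^2\le9\sum_{l<l'}\min(y_l,y_{l'})^2.\tag{9}$$

For a constant amplitude, the claim follows from Lemma III.1 and $\mathbb E D_{k_l}^2=2^{-j}\sum_{k\in I_j}D_k^2$.

For (8), apply $\Delta w_t=\Delta e_{t+1}-\theta\Delta z_t$ for $t_1<t\le t_k-2$, and bound each of the at most $h+2$ remaining increments by $2$. This gives

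$$D_1+\dots+D_k\le C(1+\Lambda_k).$$

A small probe in a block $k\in I_j$ therefore implies $D_1+\dots+D_k\le C_12^{j/4}$, for a constant $C_1$. Put $\tilde D_k=D_k$ if this inequality holds, and $\tilde D_k=0$ otherwise. These numbers do not depend on the draws, and $\sum_{k\in I_j}\tilde D_k\le C_12^{j/4}$.

If one of two probes is large, we bound the minimum of their errors by its error. If both are small, we use $\min(y_l,y_{l'})^2\le y_ly_{l'}$. By Lemma III.1,

$$\min(y_l,y_{l'})^2\le C\big(D_{k_l}^2+D_{k_{l'}}^2+2^{j/4}\tilde D_{k_l}\tilde D_{k_{l'}}\big).$$

The draws are independent and $\mathbb E\tilde D_{k_l}\le C_12^{-3j/4}$. By (9),

$$2^j\,\mathbb E\eta_j^2\le C\Big(\sum_{k\in I_j}D_k^2+2^{-j/4}\Big).$$

Summing over $j$ proves (8). ∎

### A. Proof of Theorem IV.1

**Number of episodes.** Suppose that the design of episode $i$ covers $\theta$. By Lemma III.1, each large probe has error at most $C/i$. By (6), $\|z_t\|\le C(1+\|e_{t_1}\|+i)$. Both constants depend on the design but not on its position in the list. At a sufficiently late occurrence of this design, every test is therefore passed and (7) never holds.

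Finitely many designs cover $\Theta$, so the number of episodes is at most a constant $i^\star$. By (7), (1) and induction on $i\le i^\star$, all $z_t$ are bounded by a constant. It remains to bound the expected contribution of one episode to $\mathcal E$, conditionally on its past.

**Case $\theta\notin\mathcal B$.** If epoch $j+2$ begins, then either $\|\vartheta_j-\theta_c\|\le3\delta$, or epoch $j+1$ was a test and $\|\vartheta_{j+1}-\theta_c\|\le2\delta$. In both cases $\eta_j+\eta_{j+1}\ge\delta$. The number of blocks in the episode is thus at most

$$3+\delta^{-2}\sum_{j\ge0}2^{j+2}(\eta_j+\eta_{j+1})^2 .$$

By (8), its expectation is at most $C(1+V)$. Each block contributes a bounded amount to $\mathcal E$.

**Case $\theta\in\mathcal B$.** We bound the right side of (4). Projection onto $\mathcal B$ does not increase the error, so

$$\mathbb E\sum_k\|\theta_k-\theta\|^2\le16\delta^2+\sum_j2^{j+1}\mathbb E\eta_j^2\le C(1+V).$$

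The small probes contribute at most $3\sum_j2^{-j/4}$. Each epoch with large probes contributes at most $3(i^\star)^2$, and such epochs are of two kinds.

- *Epochs in which $\Lambda_k>2^{j/4}$.* Each epoch has at most three probes and one change of model. Hence (5) gives $\Lambda_k\le C(1+L+j)$ for $k\in I_j$. The threshold can be exceeded only if $j\le C(1+\log(1+L))$.
- *Tests.* If epoch $j+1$ is a passed test, then $\|\vartheta_j-\vartheta_{j+1}\|>\delta$, so $\eta_j+\eta_{j+1}>\delta$. At most one test is not passed. By (8), the expected number of tests is at most $C(1+V)$.

Adding the episodes gives $\mathbb E\,\mathcal E\le C(1+V+\log(1+L))$. Lemma IV.2 completes the proof. ∎

## V. Minimax Regret

We now allow the controller to know $\Theta$, $T$ and the budget. For a given controller, let $\mathsf R(\bar L)$ be the supremum of $\mathbb E\,\mathcal R$ over $\theta\in\Theta$, initial errors, and reactive environments that always satisfy Assumption 1 and $L\le\bar L$. Thus $\mathsf R(0)$ is the worst regret on constant signals.

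**Assumption 3 (Nondegeneracy).** $Q\ne0$, and $\Theta$ has nonempty interior.

**Theorem V.1.** Let Assumptions 1–3 hold, let $1\le\bar L\le T$ and $\rho\ge1$, and put

$$\Phi=\bar L^2\log(1+T/\bar L^2).$$

1. Some deterministic controller has $\mathsf R(0)\le C\rho$ and $\mathsf R(\bar L)\le C(\rho+\bar L+\Phi/\rho)$.
2. Every controller with $\mathsf R(0)\le\rho$, randomized or not, has $\mathsf R(\bar L)\ge c(\bar L+\Phi/\rho)$.

For example, a controller with bounded regret on constant signals suffers regret linear in $T$ against a reactive signal of path length $\sqrt T$. This holds even when $\Theta$ is an arbitrarily small ball.

**Theorem V.2.** Under Assumptions 1–3, for $T\ge2$ and $1\le\bar L,\bar V\le T$, each minimax expected regret lies between $c$ and $C$ times its entry in Table I. The last column also holds for deterministic controllers against exogenous signals.

The lower bounds rest on two lemmas. The first is a standard argument, compare [2], and is proved in Appendix II.

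**Lemma V.3.** Under Assumptions 1–3, for $1\le\bar L\le T$, every controller has $\mathbb E\,\mathcal R\ge c\bar L$ for some plant in $\Theta$ and some exogenous signal with $L,V\le\bar L$. This holds even if the controller knows the plant.

For the second, we construct plants that share a steady state but disagree on its optimality. Fix an interior point $\theta^0$ of $\Theta$. There is a $\bar w$ of norm $1/2$ for which $z^\circ=Z_{\theta^0}\bar w$ has cost $\mu=\|z^\circ\|_W^2>0$. Otherwise $I-A$ would map $\ker Q$ onto $\mathbb R^n$, which forces $Q=0$. Choose $\nu\in\ker M_{\theta^0}$ with $\|\nu\|_W=1$, and set

$$U=\bar w\nu^\top W,\qquad \theta^s=\theta^0+sU,\qquad \nu_s=\nu+sz^\circ .$$

By (2), $Uz^\circ=0$. Hence $M_{\theta^s}\nu_s=s\bar w-sU\nu=0$, and (2) gives

$$\nu_s^\top WZ_{\theta^s}=0,\qquad \nu_s^\top Wz^\circ=s\mu.\tag{10}$$

**Lemma V.4.** In the setting of Theorem V.1, define $\mathsf R'$ like $\mathsf R(\bar L)$, with the additional restriction $V\le1$. Every controller satisfies

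$$(1+\mathsf R(0))(1+\mathsf R')\ge c\Phi .$$

*Proof.* We may assume $\bar L^2\le T$, since $\Phi\le T$ always and $\Phi=T\log2$ at $\bar L^2=T$. We may also assume that $\rho_0=1+\mathsf R(0)$ is finite.

**A time with little exploration.** Consider the *null run*, with plant $\theta^0$, $e_0=0$ and $w_t\equiv\bar w$. Put $\tilde z_t=z_t-z^\circ$ and $y_\tau=\sum_{t<\tau}\|\tilde z_t\|$. Lemma IV.2 gives

$$\mathbb E\sum_{t<T}\|\tilde z_t\|^2\le C_0\rho_0 .$$

Hardy's inequality [19] states that $\sum_{\tau=1}^T(y_\tau/\tau)^2\le4\sum_{t<T}\|\tilde z_t\|^2$. With $g_\tau=\rho_0\bar L^2+\mathbb Ey_\tau^2$, it follows that

$$\sum_{\tau=1}^T\frac{g_\tau}{(\tau+\bar L^2)^2}\le(1+4C_0)\rho_0 .$$

On the other hand, since $1\le\bar L^2\le T$,

$$\sum_{\tau=1}^T\frac{\tau}{(\tau+\bar L^2)^2}\ge\frac14\int_0^T\frac{x\,dx}{(x+\bar L^2)^2}\ge c\log(1+T/\bar L^2).$$

Hence some $\tau\le T$ has $g_\tau\le C\rho_0\tau/\log(1+T/\bar L^2)$. Set $s=c_1\bar L/\sqrt{g_\tau}$, with a small constant $c_1$. Then

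$$s\le c_1/\sqrt{\rho_0},\qquad \tau s^2\ge c\,\Phi/\rho_0,\tag{11}$$

and $\theta^s\in\Theta$ if $c_1$ is small enough.

**Imitating the null run.** On the plant $\theta^s$, let the environment play

$$w_t=\bar w-sUz_t=\bar w-sU\tilde z_t .$$

It stops at time $\tau$, or earlier if this choice would violate $\|w_t\|\le1$, $L\le\bar L$ or $V\le1$. From then on it repeats its previous value, or $\bar w$ if there is none. Until it stops, $\theta^sz_t+w_t=\theta^0z_t+\bar w$. With the same random seed, the controller therefore reproduces the null run.

By Markov's inequality, with probability at least $1/2$ the null run satisfies

$$\sum_{t<T}\|\tilde z_t\|^2\le4C_0\rho_0,\qquad y_\tau^2\le4g_\tau .$$

On this event, the imitating signal up to time $\tau$ has

$$\|w_t-\bar w\|\le2c_1\sqrt{C_0}\|U\|,\qquad V\le16c_1^2C_0\|U\|^2,\qquad L\le2s\|U\|y_\tau\le4c_1\|U\|\bar L .$$

For small $c_1$, the environment thus does not stop early.

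**The resulting regret.** By (10), for $t<\tau$,

$$s\mu=\nu_s^\top W(z_t-Z_{\theta^s}w_t)-\nu_s^\top W\tilde z_t .$$

Square, sum over $t<\tau$, and apply Lemma IV.2 to the plant $\theta^s$. On the above event, this gives $\tau s^2\le C(\mathcal R+\rho_0)$. Regret is nonnegative on every trajectory, and $\rho_0\le1+\mathsf R'$. Taking expectations gives $\tau s^2\le C(1+\mathsf R')$, and (11) completes the proof. ∎

### A. Proof of Theorem V.1

Lemma V.3 gives $\mathsf R(\bar L)\ge c\bar L\ge c$. Hence $1+\mathsf R'\le C\,\mathsf R(\bar L)$, and part 2 follows from Lemma V.4.

For part 1, fix finitely many designs that cover $\Theta$. Begin with one probe with $K=0$, $v=0$ and a large constant amplitude. By Lemma III.1, the amplitude can be chosen so that the error is below the $\delta$ of every one of these designs. Select a design with $\|\hat\theta-\theta_c\|\le2\delta$. One exists, and any such design has $\theta\in\mathcal B$. This *initialization* adds a constant to $\mathcal E$ and leaves a bounded state.

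Now run (3) with this design and $\theta_1=\theta_c$. Let $j_0\ge1$ be the least integer with $2^{j_0}>\bar L^2$, and let $\lambda=\rho/\log(2+T/\bar L^2)$. Use the following schedule.

- Probe block 1 with amplitude $\sqrt\rho$. Its projected estimate is the model for $2\le k<2^{j_0+1}$.
- In each epoch $j\ge j_0$, probe every block with amplitude $\sqrt{\lambda2^{-j}}$. The projected average of these estimates is the model in epoch $j+1$.

We apply (4) with $k=T$. Each epoch $j\ge j_0$ has probing energy $\lambda$. The number of such epochs with $2^j\le T$ is zero if $\bar L^2\ge T$, and at most $1+\log_2(T/\bar L^2)$ otherwise. Thus $\sum_{k\le T}a_k^2\le C\rho$.

The estimate from block 1 has error at most $C\min(1,L)/\sqrt\rho$. It is used in at most $\min(T,4\bar L^2)$ of the first $T$ blocks.

For $j\ge j_0$, put $L_j=\sum_{k\in I_j}D_k$. The average over epoch $j$ has error at most $CL_j/\sqrt{\lambda2^j}$. The squared errors in epoch $j+1$ therefore sum to at most $CL_j^2/\lambda$. Since $\sum_jL_j^2\le L^2$, Lemma IV.2 gives, on every trajectory,

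$$\mathcal R\le C\Big(\rho+V+\frac{\min(1,L^2)\min(T,\bar L^2)}{\rho}+\mathbf 1_{\{\bar L^2<T\}}\frac{L^2\log(2+T/\bar L^2)}{\rho}\Big).\tag{12}$$

For $L=0$, the right side is $C\rho$. For $L\le\bar L$, we have $V\le2\bar L$, and each of the last two terms is at most $C\Phi/\rho$. ∎

### B. Proof of Theorem V.2

By Lemma V.3, every minimax value is at least a constant times its budget. Additive terms of that order can therefore be absorbed in the lower bounds.

**Known plant.** Use (3) with a design covering $\theta$, with $\theta_k=\theta$ and $a_k=0$. Then (4) and Lemma IV.2 give $\mathcal R\le C(1+V)$, and $V\le2L$.

**Reactive signals.** For the path length budget, Lemma V.4 and $\mathsf R(0)\le\mathsf R'\le\mathsf R(\bar L)$ give the lower bound $c(\bar L+\sqrt\Phi)$. Theorem V.1 with $\rho=1+\sqrt\Phi$ matches it. This quantity is of order $\bar L\sqrt{\log(2+T/\bar L^2)}$.

For the energy budget, take $\bar L=\sqrt T$. Lemma V.4 gives $1+\mathsf R'\ge c\sqrt T$ using only signals with $V\le1$. Conversely, (12) with $\rho=\sqrt T$ gives $\mathcal R\le C(V+\sqrt T)$ for every signal.

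These upper bounds use deterministic controllers. Against such a controller, a reactive environment produces a sequence that could have been fixed in advance. This proves the last sentence of the theorem.

**Exogenous signals.** Theorem IV.1 settles the path length budget. For the energy budget, perform the initialization of Section V-A. Then run steps 1 and 3 of Section III-C with a constant amplitude $a$, and never end the episode. Lemma IV.3, (4) and Lemma IV.2 give

$$\mathbb E\,\mathcal R\le C\big(1+V+a^2\log T+V/a^2\big).$$

The choice $a^2=\sqrt{\bar V/\log T}$ yields the entry in Table I. The matching lower bound is in Appendix III. ∎

## VI. Conclusion

Against exogenous signals, the path length guarantee of SS-OGD needs no model: three randomly timed probes per doubling of time suffice. A reactive signal can conceal a model error by imitating the response of another plant. The resulting loss is a factor $\sqrt{\log(2+T/L^2)}$ when the budget is known, and is polynomial if the regret on constant signals must stay bounded.

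We have not optimized the constants, and the search through designs can make them very large. We also assume controllability, where [1] needs only stabilizability. The dependence on the dimension and the treatment of input constraints remain open.

## Appendix I. Plant-Optimizer Dynamics

We prove Lemma III.2. Let $K$ stabilize $\theta_c$. By continuity, choose $\delta$ so that $\mathcal B\subset\mathcal P$, $K$ stabilizes every plant in $\mathcal B$, and

$$\|I-H(\theta')N(\theta)\|\le\tfrac14\qquad\text{for all }\theta,\theta'\in\mathcal B .$$

On $\mathcal B$, the map $H$ is Lipschitz and the powers of $F$ decay at a uniform geometric rate.

Write $H_k=H(\theta_k)$, and let $F,S,N,Z$ refer to the true plant. Define

$$z^k=\begin{bmatrix}e^k\\u^k\end{bmatrix}=\big(I-N(H_kN)^{-1}H_k\big)Zw_{t_k}.$$

This is a steady state for $w_{t_k}$, and $H_kz^k=0$. Since $H(\theta)Z=0$,

$$\|z^k-Zw_{t_k}\|\le C\|\theta_k-\theta\|,\qquad \|z^{k+1}-z^k\|\le Cf_k,\tag{13}$$

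where $f_k=a_k+D_k+\|\theta_{k+1}-\theta_k\|$.

Put $\alpha_k=v_k-u^k-Ke^k$ and $\beta_k=e_{t_k}-e^k-S\alpha_k$. Solving (1) within block $k$ gives

$$\begin{aligned}e_{t_k+s}&=e^k+S\alpha_k+F^s\beta_k+\mathcal O(a_k+D_k),&&0\le s\le h,\\ z_{t_k+s}&=z^k+N\alpha_k+\begin{bmatrix}I\\-K\end{bmatrix}F^s\beta_k+\mathcal O(a_k+D_k),&&0\le s<h .\end{aligned}$$

Substituting in (3) and using (13),

$$\begin{aligned}\alpha_{k+1}&=(I-H_kN)\alpha_k-H_k\begin{bmatrix}I\\-K\end{bmatrix}F^{h-1}\beta_k+\mathcal O(f_k),\\ \beta_{k+1}&=S(\alpha_k-\alpha_{k+1})+F^h\beta_k+\mathcal O(f_k).\end{aligned}$$

Hence there are $\kappa\ge1$, independent of $h$, and numbers $\gamma_h\to0$ such that

$$\|\alpha_{k+1}\|\le\tfrac14\|\alpha_k\|+\gamma_h\|\beta_k\|+Cf_k,\qquad \|\beta_{k+1}\|\le\kappa\|\alpha_k\|+\gamma_h\|\beta_k\|+Cf_k .$$

Choose $h\ge\ell$ with $(4\kappa+1)\gamma_h\le1/2$, and let $X_k=4\kappa\|\alpha_k\|+\|\beta_k\|$. Then $X_1\le C(1+\|e_{t_1}\|)$ and, for $t$ in block $k$,

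$$X_{k+1}\le\tfrac12X_k+Cf_k,\qquad \|z_t-z^k\|\le C(X_k+a_k+D_k).\tag{14}$$

For $q\in\{1,2,\infty\}$, the $\ell_q$ norm of $(X_1,\dots,X_k)$ is thus at most $C$ times that of $(X_1,f_1,\dots,f_{k-1})$. Combine this with (13) and (14). The case $q=2$ gives (4), because $\|\theta_{l+1}-\theta_l\|\le\|\theta_{l+1}-\theta\|+\|\theta_l-\theta\|$. The case $q=1$ gives (5), and $q=\infty$ gives (6). ∎

## Appendix II. Proofs of Lemmas IV.2 and V.3

In this appendix, let

$$\Psi=R+B^\top PB,\quad K=\Psi^{-1}B^\top PA,\quad F=A-BK,\quad G_l=\Psi^{-1}B^\top(F^\top)^lP,$$

and let $\Gamma=[K\;\;I]$. The Riccati solution is continuous on $\mathcal P$, so $F^l$ and $G_l$ decay geometrically, uniformly on $\Theta$. We use the identity from [1, Sec. IV], valid for every input sequence:

$$\mathcal R=\sum_{t=0}^{T-1}\Big\|\Gamma z_t+\sum_{l=0}^{T-1-t}G_lw_{t+l}\Big\|_\Psi^2.\tag{15}$$

*Proof of Lemma IV.2.* Let $G=\sum_{l\ge0}G_l$. We first check that $\Gamma Z_\theta=-G$. For a constant $w$, let $z=(e,u)$ be the steady state under $u=-Ke-Gw$. Put

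$$y=(I-F^\top)^{-1}Pw,\qquad q=P(Ae+Bu)+y=P(e-w)+y .$$

Then $Ru+B^\top q=\Psi(u+Ke+Gw)=0$. The identities $F^\top PB=K^\top R$ and $P=Q+K^\top RK+F^\top PF$ give

$$Qe+A^\top q=Qe+F^\top q-K^\top Ru=Pe+F^\top y=q .$$

Thus $Wz=M_\theta^\top q$. By (2), $z=Z_\theta w$, which proves the claim.

Write $z_t-Z_\theta w_t=\tilde z_t=(\tilde e_t,\tilde u_t)$. Let $w'_t=w_t$ for $t<T$ and $w'_t=0$ afterwards. The vector in (15) equals

$$\Gamma\tilde z_t+\sum_{k\ge1}\Big(\sum_{l\ge k}G_l\Big)\Delta w'_{t+k}.$$

By Young's convolution inequality, the squared norms of the second term sum to at most $C(1+V)$. This proves the first inequality of the lemma. It also shows that $\sum_{t<T}\|\Gamma\tilde z_t\|^2\le C(1+V+\mathcal R)$. The second inequality then follows from the stability of $F$ and

$$\tilde e_{t+1}=F\tilde e_t+B\Gamma\tilde z_t-[I\;\;0]Z_\theta\Delta w_{t+1},\qquad \tilde u_t=\Gamma\tilde z_t-K\tilde e_t .\qquad∎$$

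*Proof of Lemma V.3.* By Assumption 3, some plant in $\Theta$ has $QB\ne0$. Since $P\succeq Q$, it has $G_0\ne0$. Choose $\xi$ of norm $1/2$ with $G_0\xi\ne0$. Let $w_t=\pm\xi$ with independent fair signs for $t<\lfloor\bar L\rfloor$, and $w_t=0$ afterwards. Then $L,V\le\bar L$.

The sign of $w_t$ is independent of all other quantities in the $t$th term of (15). Hence $\mathbb E\,\mathcal R\ge\lfloor\bar L\rfloor\|G_0\xi\|_\Psi^2$. Some fixed choice of signs attains at least this average. ∎

## Appendix III. The Lower Bound for Exogenous Signals

Let $\omega=\sum_{t=1}^T1/t$. By Lemma V.3, it suffices to prove a lower bound $c\sqrt{\bar V\omega}$ when $\bar V\le\omega$.

Use the plants $\theta^s$ from (10). Define $\bar w_s$ by the linear differential equation

$$\frac{d\bar w_s}{ds}=-Uz_s^\circ,\qquad z_s^\circ=Z_{\theta^s}\bar w_s,\qquad \bar w_0=\bar w .$$

By (10), the function $\psi(s)=-\nu^\top Wz_s^\circ$ equals $s(z^\circ)^\top Wz_s^\circ$, so $\psi'(0)=\mu$. Fix an interval around zero on which $\theta^s\in\Theta$, $\|\bar w_s\|\le3/4$ and $\psi'\ge\mu/2$.

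Draw $s$ from a density $\varphi$ supported in this interval. Independently, draw i.i.d. vectors $\xi_t$ from a density $f$ supported in the ball of radius $1/4$. Take both densities to be squares of smooth compactly supported functions, so that their Fisher informations are finite. Set $e_0=0$ and

$$w_t=\bar w_s+\sigma_t\xi_t,\qquad \sigma_t^2=\frac{\bar V}{(t+1)\omega}\le1 .$$

Every realization is exogenous and satisfies $\|w_t\|\le1$ and $V\le\bar V$.

Let $g_t=\mathbb E\|z_t-z_s^\circ\|^2$ and $\Omega=\sum_{t<T}g_t$. Since $\sum_{t<T}\sigma_t^2=\bar V$, Lemma IV.2 gives

$$\Omega\le C(\bar V+\mathbb E\,\mathcal R).\tag{16}$$

We may assume that $\Omega$ is finite. Given the controller's seed, the joint density of $(s,e_1,\dots,e_t)$ is

$$\varphi(s)\prod_{l<t}\sigma_l^{-n}f\Big(\frac{e_{l+1}-\theta^sz_l-\bar w_s}{\sigma_l}\Big).$$

Its logarithmic derivative in $s$ is

$$\mathcal S_t=\frac{\varphi'(s)}{\varphi(s)}-\sum_{l<t}\sigma_l^{-1}\nabla\log f(\xi_l)^\top U(z_l-z_s^\circ).$$

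The summands are martingale differences, so $\mathbb E\mathcal S_t^2\le C(1+\sum_{l<t}g_l/\sigma_l^2)$.

The quantity $\hat\psi=-\nu^\top Wz_t$ is a function of the observations and the seed. Integration by parts in $s$ gives $\mathbb E[(\hat\psi-\psi(s))\mathcal S_t]=\mathbb E\psi'(s)\ge\mu/2$. Also $\mathbb E(\hat\psi-\psi(s))^2\le Cg_t$. The Cauchy–Schwarz inequality now yields the van Trees bound [20]

$$\frac1{g_t}\le C\Big(1+\frac{\omega}{\bar V}\sum_{l<t}(l+1)g_l\Big).$$

Using Cauchy–Schwarz again, together with $\sum_{t>l}(t+1)^{-2}\le(l+1)^{-1}$,

$$\omega^2\le\Omega\sum_{t<T}\frac1{(t+1)^2g_t}\le C\,\Omega\Big(1+\frac{\omega\Omega}{\bar V}\Big).$$

Hence $\Omega\ge c\min(\omega^2,\sqrt{\bar V\omega})=c\sqrt{\bar V\omega}$. By (16) and Lemma V.3, the worst-case expected regret is at least $c\sqrt{\bar V\omega}$. ∎
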